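\documentclass[draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\snr}{\mathsf{snr}}
\newcommand{\nr}{n_\text{r}}
\newcommand{\nt}{n_\text{t}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{{\mathsf{T}}}
\newcommand{\F}{{\mathrm{F}}}
\newcommand{\ii}{\mathsf{i}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Vc}{\mathcal{V}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}

\title{Exact Asymptotic Capacity of Non-Coherent 1-Bit MIMO Channels with Clarke--Jakes Fading at Low SNR}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a multi-antenna channel with 1-bit outputs whose fading varies continuously in time and is unknown at both ends. The channel is real and the input is peak limited. The fading is stationary Gaussian with the Clarke--Jakes Doppler spectrum of maximum frequency $f$, or with a multiple of this spectrum plus a term of bounded variation. Let the number $\nr$ of receive antennas grow, and let the signal-to-noise ratio (SNR) tend to zero no faster than $\nr^{-\alpha}$ for some $\alpha<1/2$. With enough transmit antennas, we determine the capacity to first order. For Clarke--Jakes fading it is $c\,\snr\sqrt{\nr\ln(\nr/\snr^2)/f}$ nats per channel use, with an explicit constant $c\approx0.0549$. We also find, to first order, the number of transmit antennas needed to attain it, which grows at the same rate. At any fixed SNR, again with enough transmit antennas, we obtain upper and lower bounds of order $\sqrt{\nr\ln\nr}$ whose ratio tends to $1+\snr$. By contrast, block fading with a fixed block length allows only logarithmic growth and a bounded number of useful transmit antennas. The same results hold without quantization, with the constant multiplied by $\pi/2$.
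\end{abstract}

\section{Introduction}

One-bit analog-to-digital converters make very large receive arrays affordable. They also make the channel hard to estimate, so the relevant limit is the non-coherent capacity. Two basic questions are how fast this capacity grows with the array, and how many transmit antennas it takes to reach it.

The known answers concern block fading, where the channel is redrawn every $T$ symbols. Marzetta and Hochwald~\cite{MH} showed that more than $T$ transmit antennas are useless. For 1-bit outputs and $\nt\ge T$, Yang and Combes~\cite{YC} showed that the capacity is $\frac{T-1}{4}\ln\nr+O(1)$ at fixed $T$ and SNR. They view the transmitter as choosing the correlation matrix of the received samples, and the array as estimating it from sign agreements. That viewpoint is our starting point.

Block fading stands in for continuous motion, whose standard model is the stationary process of Clarke and Jakes~\cite{Clarke,Jakes}. The two are usually matched by taking $T\approx1/(2f)$, where $f$ is the maximum Doppler frequency. For pilot-based schemes and a rectangular spectrum this correspondence is exact~\cite{JL}. The capacity under stationary fading has been studied for a fixed number of antennas, at high SNR~\cite{Lap} and at low SNR~\cite{SWHL}. The latter work assumes a square-summable autocorrelation, which excludes Clarke--Jakes fading. It finds that one transmit antenna is optimal under a sum power constraint. For fixed arrays at low SNR, 1-bit quantization costs a factor $2/\pi$ in power~\cite{MNS}. Correlation is known to help in other settings: antenna-dependent temporal correlation raises the high-SNR pre-log~\cite{KRDH}, and spatial correlation removes the pilot-contamination ceiling~\cite{BHS}.

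In this work, we consider stationary fading with both arrays large. The number of unknown parameters then grows with $\nr$, and the fixed-dimension Bayesian asymptotics used in~\cite{YC,YC2} do not apply. For Clarke--Jakes fading and 1-bit outputs, the relevant scale is
\begin{equation}\label{eq:KJ}
K=\frac{\sqrt2}{\pi^2}\,\snr\sqrt{\frac{\nr}{f}\ln\frac{\nr}{\snr^2}} .
\end{equation}
We assume that $\snr$ is bounded and at least $\nr^{-\alpha}$ for some $\alpha<1/2$. Our contributions are the following.

First, when $\snr\to0$ and $\nt$ is large enough, the capacity is asymptotic to $c_*K$ with $c_*\approx0.383$. The smallest sufficient number of transmit antennas is asymptotic to $K/\sqrt{\lambda_*}\approx0.420K$. We also give the capacity when $\nt$ is any smaller multiple of $K$.

Second, at fixed SNR and with $\nt$ large enough, the capacity lies asymptotically between $c_*K/(1+\snr)$ and $c_*K$. It therefore grows as $\sqrt{\nr\ln\nr}$, which no fixed block length reproduces. We do not determine the exact constant at fixed SNR.

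Third, the same statements hold for unquantized outputs, with $K$ multiplied by $\pi/2$.

The rate per transmit antenna turns out to be the mutual information of the spiked Wigner model with a Gaussian prior. That model has been solved for a given i.i.d.\ prior and fixed rank~\cite{KXZ,LM}, also with inhomogeneous noise~\cite{GKKZ}. Here the rank grows, the observations are signs of dependent samples, and the converse must hold for every input law. Our converse uses Guerra's interpolation~\cite{Guerra} in the form applied to mutual information in~\cite{KXZ}. Our achievability proof uses the outlier eigenvalue of deformed Wigner matrices~\cite{FP} and Lindeberg's replacement method~\cite{Chat,BvH}. We prove the versions that we need.

Section~\ref{sec:model} describes the model and Section~\ref{sec:main} states the results. The lower and upper bounds are proved in Sections~\ref{sec:LB} and~\ref{sec:UB}. Section~\ref{sec:disc} discusses them, and the appendix proves the lemmas.

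\subsubsection*{Notations}
Rates are in nats. For matrices, $\|\cdot\|$ is the operator norm, $\|\cdot\|_\F$ the Frobenius norm, $\langle\cdot,\cdot\rangle$ the Frobenius inner product, and $\circ$ the entrywise product. Scalar functions of symmetric matrices act on the eigenvalues. The standard normal density and distribution function are $\phi$ and $\Phi$, and $D(\cdot\|\cdot)$ is relative entropy. We write $[N]=\{1,\dots,N\}$ and $x_+=\max\{x,0\}$, and $a\asymp b$ means that $a/b$ stays between positive constants. In the proofs, $n$ stands for $\nr$.

\section{Problem formulation}\label{sec:model}

\subsection{Channel model}

At time $t$, receive antenna $i\in[\nr]$ has the unquantized sample and the 1-bit output
\begin{equation}
\tilde y_{i,t}=h_i(t)^\T x_t+z_{i,t},\qquad y_{i,t}=\sign(\tilde y_{i,t}).
\end{equation}
The input $x_t\in\mathbb R^{\nt}$ satisfies $\|x_t\|^2\le\snr$, and the $z_{i,t}$ are i.i.d.\ $\Nc(0,1)$. The $\nr\nt$ components of the $h_i$ are independent centered stationary Gaussian processes, independent of the noise and the input. Their autocorrelation is
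\[
r(l)=\int_{-1/2}^{1/2}e^{2\pi \mathrm{i} l\omega}S(\omega)\,d\omega,\qquad r(0)=1 .
\]
Both ends know $S$, neither knows the fading, and there is no feedback. As usual for stationary fading~\cite{Lap,SWHL}, the capacity is defined by
\begin{equation}\label{eq:C}
C=\lim_{N\to\infty}\frac1N\sup I(X;Y),
\end{equation}
where $X$ and $Y$ collect the inputs and outputs of $N$ consecutive symbols. Independent inputs on successive intervals show that the supremum is superadditive in $N$. Hence the limit exists and is at least each term of the sequence.

We treat 1-bit and unquantized outputs together by setting
\[
\eta=2/\pi\ \text{ for 1-bit outputs},\qquad \eta=1\ \text{ for unquantized outputs}.
\]

\subsection{Doppler spectrum}

Throughout, $S$ is an even probability density of the form
\begin{equation}\label{eq:S}
S(\omega)=\frac{\beta\,\mathbf 1(|\omega|<f)}{\pi\sqrt{f^2-\omega^2}}+S_{\rm bv}(\omega),\qquad 0<f<\tfrac12,\quad\beta>0,
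\end{equation}
where $S_{\rm bv}$ has bounded variation and may take either sign. Clarke--Jakes fading is the case $\beta=1$, $S_{\rm bv}=0$. Put
\[
\chi=\frac{\beta^2}{\pi^2f},\qquad\vartheta=4\pi f\in(0,2\pi).
\]

\begin{lemma}\label{lem:spec}
For $l\ge1$,
\begin{equation}\label{eq:r2}
r(l)^2=\frac{\chi(1+\sin\vartheta l)}{2l}+O(l^{-3/2}),
\end{equation}
and consequently $\sum_{|l|\le L}r(l)^2=\chi\ln L+O(1)$. Moreover, $S_0=\min\{S,\sqrt n\}$ satisfies
\[
p:=\int(S-S_0)=O(n^{-1/2}),\qquad\int S_0^2\le\chi\ln n+O(1).
\]
\end{lemma}
\begin{proof}
We have $r(l)=\beta J_0(2\pi fl)+O(1/l)$ and $J_0(2\pi fl)=\cos(2\pi fl-\pi/4)/(\pi\sqrt{fl})+O(l^{-3/2})$. This gives~\eqref{eq:r2}, and the partial sums of $\sin(\vartheta l)/l$ are bounded. For large $n$, the set $\{S>\sqrt n\}$ lies within $O(1/n)$ of $\pm f$, which bounds $p$. Finally, bound $S_0^2$ by $n$ within $1/n$ of $\pm f$, and by $S^2$ elsewhere.
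\end{proof}

\section{Asymptotic capacity}\label{sec:main}

For $\lambda\ge1$, let
\[
\ii(\lambda)=\frac12\ln\lambda+\frac1{4\lambda}.
\]
Let $\lambda_*\approx5.672$ be the unique root larger than $1$ of $\ln\lambda=2-3/(2\lambda)$. Put $c_*=\ii(\lambda_*)/\sqrt{\lambda_*}\approx0.383$ and
\begin{equation}
\Psi(m,K)=k\,\ii(K^2/k^2),\qquad\text{where } k=\min\{m,K/\sqrt{\lambda_*}\}.
\end{equation}
Differentiation shows that $\Psi$ is strictly increasing in $m$ up to $m=K/\sqrt{\lambda_*}$, where it reaches $c_*K$. It is nondecreasing and $1$-Lipschitz in $K$.

\begin{theorem}\label{thm:main}
Fix a spectrum of the form~\eqref{eq:S} and constants $\alpha<1/2$ and $M<\infty$. Let $\nr\to\infty$, with $\nt$ arbitrary and $\nr^{-\alpha}\le\snr\le M$. Define
\begin{equation}
K=\eta\,\snr\sqrt{\chi\,\nr\,\ell},\qquad \ell=\ln\frac{\sqrt{\nr}}{\snr}.
\end{equation}
Then
\begin{equation}\label{eq:main}
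\Psi\Bigl(\nt,\frac{K}{1+\snr}\Bigr)-o(K)\;\le\; C\;\le\;\Psi(\nt,K)+o(K).
\end{equation}
\end{theorem}

For Clarke--Jakes fading and 1-bit outputs, $K$ is given by~\eqref{eq:KJ}. The two bounds meet when the SNR vanishes, however slowly.

\begin{corollary}[Low SNR]
In the setting of Theorem~\ref{thm:main}, suppose that $\snr\to0$.
\begin{itemize}
\item If $\nt\ge K/\sqrt{\lambda_*}$, then $C\sim c_*K$.
\item If $\nt/K\to\mu\in(0,1/\sqrt{\lambda_*})$, then $C/K\to\mu\ln(1/\mu)+\mu^3/4<c_*$.
\end{itemize}
In particular, with Clarke--Jakes fading, 1-bit outputs and $\nt\ge K/\sqrt{\lambda_*}$,
\begin{equation}
C\sim\frac{\sqrt2\,c_*}{\pi^2}\,\snr\sqrt{\frac{\nr}{f}\ln\frac{\nr}{\snr^2}},\qquad\frac{\sqrt2\,c_*}{\pi^2}\approx0.0549 .
\end{equation}
\end{corollary}

\begin{corollary}[Fixed SNR]
If $\snr>0$ is fixed and $\nt\ge K/\sqrt{\lambda_*}$, then every limit point of $C/\sqrt{\nr\ln\nr}$ lies in the interval
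\[
c_*\eta\sqrt{\chi/2}\;\Bigl[\frac{\snr}{1+\snr},\ \snr\Bigr].
\]
\end{corollary}

The proofs repeatedly use the following consequences of the hypotheses:
\begin{equation}\label{eq:scales}
\ell\asymp\ln n,\qquad K^2\asymp n\,\snr^2\ln n,\qquad \ln(n/K)=\ell+O(\ln\ln n).
\end{equation}
Also, $K$ exceeds a fixed positive power of $n$. Each proof fixes a small $\varepsilon>0$, lets $n\to\infty$, and then lets $\varepsilon\to0$. Implied constants may depend on $S,\alpha,M$ and $\varepsilon$, except in terms written $O(\varepsilon)$.

\section{Lower bound}\label{sec:LB}

Let $\gamma=\snr/(1+\snr)$, $K_\gamma=K/(1+\snr)$, and $k=\lfloor\min\{\nt,K_\gamma/\sqrt{\lambda_*}\}\rfloor$. Passing to subsequences, we may assume that $K_\gamma^2/k^2\to\lambda\in[\lambda_*,\infty]$. If $\lambda=\infty$, then $\Psi(\nt,K_\gamma)=o(K)$ and there is nothing to prove. Otherwise $k\asymp K$, and it suffices to show that $\liminf C/k\ge\ii(\lambda)$.

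\subsection{Input distribution}

We use $k$ antennas over $N=\lfloor n/\ln^2n\rfloor$ symbols. Let $c_{jt}$, $j\in[k]$, $t\in[N]$, be i.i.d., symmetric and bounded, with unit variance and differential entropy at least $\frac12\ln(2\pi e)-\varepsilon$. A rescaled truncated Gaussian will do. Write $c^j\in\mathbb R^N$ for the rows of this array and $c_t\in\mathbb R^k$ for its columns. With $\gamma_n=\gamma(1-1/\ln n)$, set
\[
a_t=\sqrt{\gamma_n/k}\,c_t,\qquad E_{st}=r(s-t)\,a_s^\T a_t\,\mathbf 1(s\ne t).
\]
Let $\mathcal G$ be the event that $\|E\|\le(\ln n)^{-1/4}$ and $\bigl|\|a_t\|^2-\gamma_n\bigr|\le\gamma/\ln n$ for all $t$.

We claim that $\mathbb P(\mathcal G)\to1$. The second condition follows from Hoeffding's inequality. For the first, we use the matrix Bernstein inequality~\cite{Tropp}: independent centered symmetric $N\times N$ matrices $E^j$ with $\|E^j\|\le b$ and $\|\sum_j\E(E^j)^2\|\le v$ satisfy
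\[
\mathbb P\Bigl(\Bigl\|\sum_jE^j\Bigr\|\ge x\Bigr)\le2N\exp\Bigl(-\frac{x^2}{2v+2bx/3}\Bigr).
\]
Split $E$ into the contributions $E^j$ of the $k$ rows. Row sums give $b=O(\gamma\sqrt N/k)=O(\ln^{-3/2}n)$. Each $\E(E^j)^2$ is diagonal, which gives $v=O((\ln n)/k)$. The claim follows.

Outside $\mathcal G$ we send zero. On $\mathcal G$ we send
\[
x_t=\frac{a_t}{\sqrt{1-\|a_t\|^2}}\ \ \text{(1-bit case)},\qquad x_t=\frac{a_t}{\sqrt{1-\gamma}}\ \ \text{(unquantized case)}.
\]
Both choices meet the peak constraint. In the 1-bit case, given the input, the output $y_i\in\{\pm1\}^N$ of each antenna has the law of $\sign(\Nc(0,I+E))$. In the unquantized case, let $y_i=\sqrt{1-\gamma}\,\tilde y_i$. This vector is centered Gaussian, with off-diagonal covariance $E$ and variances $1+o(1)$.

\subsection{Receiver}

Let $L=\lfloor n/\ln^3n\rfloor$, and let $d(s,t)$ be the cyclic distance modulo $N$. Define
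\[
F_{st}=r(d(s,t))\,\mathbf 1(k<d(s,t)\le L),\qquad\sigma^2=\sum_tF_{st}^2 .
\]
By Lemma~\ref{lem:spec} and~\eqref{eq:scales}, $\sigma^2\sim\chi\ell$. The receiver computes the weighted sample correlation matrix
\[
A=\frac1{\sigma\sqrt n}\sum_{i=1}^nF\circ y_iy_i^\T .
\]
Given the input, $A=B+\sum_iZ_i$, where $B$ is the conditional mean and the $Z_i$ are i.i.d.\ and centered. The next two lemmas determine the spectrum of $A$.

\begin{lemma}\label{lem:quad}
Let $y=\sign(\Nc(0,I+E))$, where $E$ has zero diagonal and $\|E\|\le\delta\le1/2$. For every symmetric matrix $H$ with zero diagonal,
\[
\Var(y^\T Hy)=(2+O(\delta))\|H\|_\F^2,
\]
with an absolute implied constant.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:quad}.
\end{proof}

Let $\mu_{\rm sc}$ be the semicircle law on $[-2,2]$. Its Stieltjes transform $g(z)=\int(z-x)^{-1}d\mu_{\rm sc}(x)$ satisfies $g=1/(z-g)$. Let $\nu$ be the probability measure with Stieltjes transform
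\begin{equation}\label{eq:nu}
\frac1{z-\sqrt\lambda-g(z)}=\frac{g(z)}{1-\sqrt\lambda\,g(z)} .
\end{equation}
This formula shows that $\nu$ has mean $\sqrt\lambda$ and is supported in $[-2,2]\cup\{z_\lambda\}$, where $z_\lambda=\sqrt\lambda+1/\sqrt\lambda$.

\begin{lemma}\label{lem:rmt}
Let $N=o(n)$. Let $W$ be a centered symmetric Gaussian $N\times N$ matrix with independent entries above the diagonal. Assume that its variances $w_{st}$ depend only on $d(s,t)$ and satisfy $w_{ss}=0$, $\sum_tw_{st}=1$ and $\max w_{st}\to0$. Let $Z_1,\dots,Z_n$ be i.i.d.\ centered symmetric matrices such that, uniformly over deterministic real matrices $H$,
\begin{align}
n\Var(\tr HZ_1)&=(1+o(1))\Var(\tr HW),\label{eq:h1}\\
n\,\E\bigl[\|Z_1\|\,\|Z_1H\|_\F^2\bigr]&=o(1)\|H\|_\F^2 .\label{eq:h2}
\end{align}
Let the symmetric matrix $B$ and the vector $c$ be deterministic. Assume that $c$ has uniformly bounded entries and that
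\begin{equation}\label{eq:h3}
\|c\|^2/N\to1,\qquad\|B\|_\F^2=o(N),\qquad\|Bc-\sqrt\lambda\,c\|^2=o(N).
\end{equation}
Then $A=B+\sum_iZ_i$ satisfies, for every bounded continuous $\psi$,
\begin{equation}\label{eq:conv}
\frac1N\E\tr\psi(A)\to\int\psi\,d\mu_{\rm sc},\qquad\frac1N\E\,c^\T\psi(A)c\to\int\psi\,d\nu .
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:rmt}.
\end{proof}

We apply Lemma~\ref{lem:rmt} conditionally on the input, with $w_{st}=F_{st}^2/\sigma^2$ and $c=c^1$.

On $\mathcal G$, condition~\eqref{eq:h1} follows from Lemma~\ref{lem:quad} in the 1-bit case. In the unquantized case it follows from $\Var(y^\T Hy)=2\tr(H\Sigma H\Sigma)$ for $y\sim\Nc(0,\Sigma)$.

For~\eqref{eq:h2}, note that $\|F\|=O(\sqrt L)$ and that $\E\|Z_1H\|_\F^2=O(1/n)\|H\|_\F^2$ by~\eqref{eq:h1}. In the 1-bit case, $\|Z_1\|\le2\|F\|/(\sigma\sqrt n)\to0$ surely, which suffices. In the unquantized case, $\E\|Z_1\|^2=O(L\ln^2n/n)\to0$. We then use the Cauchy--Schwarz inequality and Gaussian hypercontractivity, which gives $\E\|P\|^4\le81(\E\|P\|^2)^2$ for every vector-valued polynomial $P$ of degree at most two.

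It remains to check~\eqref{eq:h3}. Define
\[
q_{st}=\frac{F_{st}\,r(s-t)}{\sigma^2},\qquad B^\circ_{st}=\kappa_n\,q_{st}\,c_s^\T c_t,\qquad\kappa_n=\frac{\eta\gamma_n\sigma\sqrt n}{k}\to\sqrt\lambda .
\]
We have $|q_{st}|=O(1/(\sigma^2d(s,t)))$, so $k\sum_tq_{st}^2=O(\sigma^{-4})$. The row sums of $q$ are bounded, and they equal $1$ in all but $2L=o(N)$ rows.

On $\mathcal G$, we have $B=B^\circ$ in the unquantized case. In the 1-bit case, $\E[y_{i,s}y_{i,t}\mid X]=\frac2\pi\arcsin E_{st}$. Hence
\[
|B_{st}-B^\circ_{st}|\le|B^\circ_{st}|E_{st}^2=O\bigl(k|q_{st}|/d(s,t)\bigr),
\]
and row sums give $\|B-B^\circ\|=O(\sigma^{-2})$. Next, $\E\|B^\circ\|_\F^2=O(N\sigma^{-4})$, and
\[
(B^\circ c^1)_s=\kappa_nc_{1s}\sum_tq_{st}+\kappa_n\sum_tq_{st}\Bigl[c_{1s}(c_{1t}^2-1)+\sum_{j\ne1}c_{js}c_{jt}c_{1t}\Bigr].
\]
The last sum has mean square $O(k\sum_tq_{st}^2)\to0$. Thus~\eqref{eq:h3} holds in probability. By bounded convergence, \eqref{eq:conv} also holds after averaging over the input.

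\subsection{Achievable rate}

Let $\psi(x)=\sqrt\lambda\,(z_\lambda+\varepsilon-x)$ on $[-2,z_\lambda]$, extended by constants outside this interval. Then $\psi$ and $\ln\psi$ are bounded and continuous. The rows $c^j$ are i.i.d.\ and play symmetric roles, so $I(X;Y)\ge kI(c^1;Y)$. We bound $h(c^1\mid Y)$ by the cross-entropy with $\Nc(0,\psi(A)^{-1})$, as in the variational bound of~\cite{BA}. This gives
\begin{align*}
\frac{I(c^1;Y)}N&\ge\frac12-\varepsilon+\frac1{2N}\E\tr\ln\psi(A)-\frac1{2N}\E\,(c^1)^\T\psi(A)c^1\\
&\to\frac12-\varepsilon+\frac12\int\ln\psi\,d\mu_{\rm sc}-\frac12\int\psi\,d\nu .
\end{align*}
Since $\nu$ has mean $\sqrt\lambda$, we have $\int\psi\,d\nu=1+\varepsilon\sqrt\lambda$. Integrating the relation $g(z_\lambda)=1/\sqrt\lambda$ with respect to $z_\lambda$ gives
\[
\int\ln(z_\lambda-x)\,d\mu_{\rm sc}(x)=\frac12\ln\lambda+\frac1{2\lambda}.
\]
Hence $\int\ln\psi\,d\mu_{\rm sc}\ge\ln\lambda+1/(2\lambda)$, and $\liminf C/k\ge\ii(\lambda)-\varepsilon(1+\sqrt\lambda/2)$. Letting $\varepsilon\to0$ proves the lower bound in~\eqref{eq:main}.

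\section{Upper bound}\label{sec:UB}

Fix any input law on $N$ symbols, and let $G_{st}=x_s^\T x_t$. For nonnegative weights $w$, let $\Vc(w)$ denote the Gaussian matrix channel with outputs
\[
\sqrt{w_{st}}\,G_{st}+\Nc(0,1),\qquad s<t,
\]
where the noises are independent. We first reduce the MIMO channel to such a channel, and then bound the information that it can carry.

Let $L_0=\lceil K\ln^4n\rceil$, $J=\lfloor n/(L_0\ln n)\rfloor$ and $L=JL_0$. Then $L\sim n/\ln n$ and $\ln J\sim\ell$. Take $N$ to be a multiple of $L$. Divide time into \emph{blocks} of length $L$, and each block into $J$ \emph{cells} of length $L_0$. All error terms below are uniform in $N$ and in the input law.

\subsection{Side information}

Write the fading as a sum $h^0+h^1$ of independent processes with spectra $S_0$ and $S-S_0$, as in Lemma~\ref{lem:spec}. Reveal $h^1$ to the receiver, and let $r_0$ be the autocorrelation of $h^0$. Given $X$ and $h^1$, the vectors $\tilde y_i$ are independent, with laws $\Nc(\mu_i,\Sigma)$, where
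\begin{equation}\label{eq:musig}
\Sigma=I+[r_0(s-t)]\circ G\succeq I,\qquad\E\|\mu_i\|^2\le Np\,\snr=o(NK/n).
\end{equation}

Let $\bar r_{st}=r(s-t)$ if $s\ne t$ lie in the same block, and $\bar r_{st}=0$ otherwise. We have $|r-r_0|\le p$. Parseval's identity and Lemma~\ref{lem:spec} therefore give
\begin{align}
\frac1N\sum_{s,t}(r_0(s-t)-\bar r_{st})^2
&\le\int S_0^2-\sum_{0<|l|<L}\Bigl(1-\frac{|l|}L\Bigr)r(l)^2+2p\sum_{|l|<L}|r(l)|\nonumber\\
&=O(\ln\ln n).\label{eq:resid}
\end{align}

We also reveal a coarse random projection of the input, in the manner of~\cite{JLi}. Let $d=\lceil\varepsilon K\rceil$, and let $\Pi$ be a $d\times\nt$ matrix with i.i.d.\ $\Nc(0,1/d)$ entries. Let $U$ consist of $\Pi$ and, for all $t$,
\[
u_t=\sqrt{d/\snr}\,\Pi x_t+\Nc(0,I_d),\qquad nG_{tt}+\Nc(0,1).
\]
Then $I(X;U)\le Nd/2+O(N\ln n)$. For $s\ne t$, we have $\E(x_s^\T\Pi^\T\Pi x_t-G_{st})^2\le2\snr^2/d$, and the noise adds at most $3\snr^2/d$ to the error of the estimator $(\snr/d)\,u_s^\T u_t$. Hence
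\begin{equation}\label{eq:U}
\E\Var(G_{st}\mid U)\le5\,\snr^2/d\quad(s\ne t),\qquad\E\Var(G_{tt}\mid U)\le n^{-2}.
\end{equation}

\subsection{Reduction to a Gaussian matrix channel}

The following lemma bounds the contribution of one antenna. It is where the factor $(2/\pi)^2$ arises.

\begin{lemma}\label{lem:KL}
Let $\Sigma,\bar\Sigma\succeq I$ and $\Sigma-\bar\Sigma=\Delta_1+\Delta_2$. Assume that $\Delta_1$ is symmetric with zero diagonal and that $\|\Delta_1\|\le\varepsilon\le1/8$. Let $P$ and $\bar P$ be the output laws, 1-bit or unquantized, for samples drawn from $\Nc(\mu,\Sigma)$ and $\Nc(0,\bar\Sigma)$. Then
\[
D(P\|\bar P)\le\frac a4\|\Delta_1\|_\F^2+\frac{\|\Delta_2\|_\F^2+\|\mu\|^2}{\varepsilon^2},
\]
where $a=\eta^2+c_0\varepsilon$ and $c_0$ is an absolute constant.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:KL}.
\end{proof}

Let $V_\tau$ be the output of $\Vc(\tau\bar r^2)$, and define
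\[
I_i(\tau)=I(X;y_1,\dots,y_i,V_\tau\mid U,h^1).
\]
Let $\bar G$ and $\bar\Sigma$ be the conditional means of $G$ and $\Sigma$ given $(y_1,\dots,y_i,V_\tau,U,h^1)$. Put $\Delta=\bar r\circ(G-\bar G)$. The I-MMSE relation~\cite{GSV} states that the derivative of the mutual information of a Gaussian channel with respect to its SNR is half the minimum mean-square error. Here it gives
\begin{equation}\label{eq:immse}
I_i'(\tau)=\tfrac14\E\|\Delta\|_\F^2=O(N\ln n).
\end{equation}

Suppose that $\tau\ge\varepsilon n$. The matrix $\Delta$ is block diagonal. Since $V_\tau$ is observed, each block of $\Delta$ equals $-(W-\bar W)/\sqrt\tau$. Here $W$ is a symmetric $L\times L$ matrix with zero diagonal and i.i.d.\ standard normal entries above it, and $\bar W$ is its conditional mean. We have $(\E\|W\|^j)^{1/j}=O(\sqrt L)$ for $j\le L$. Taking $j=\lceil\ln n\rceil$, each block $\Delta^{\rm b}$ therefore satisfies
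\begin{equation}\label{eq:bad}
\E\bigl[\|\Delta^{\rm b}\|_\F^2\,\mathbf 1(\|\Delta^{\rm b}\|>\varepsilon)\bigr]\le L\bigl(O(1/\sqrt{\ln n})\bigr)^{j}=o(L/n).
\end{equation}
Let $\Delta_1$ retain the blocks of $\Delta$ whose norm is at most $\varepsilon$, and let $\Delta_2=\Sigma-\bar\Sigma-\Delta_1$. By~\eqref{eq:resid}, \eqref{eq:U}, \eqref{eq:bad} and~\eqref{eq:scales},
\[
n\,\E\|\Delta_2\|_\F^2=O\Bigl(\frac{Nn\,\snr^2\ln\ln n}{d}\Bigr)+o(N)=o(NK).
\]

The increment $I_{i+1}(\tau)-I_i(\tau)$ is at most the expected divergence between the law of $y_{i+1}$ given $(X,h^1)$ and the output law for $\Nc(0,\bar\Sigma)$. Lemma~\ref{lem:KL}, \eqref{eq:musig} and~\eqref{eq:immse} yield
\begin{equation}\label{eq:step}
I_{i+1}(\tau)\le I_i(\tau)+aI_i'(\tau)+o(NK/n),\qquad\tau\ge\varepsilon n .
\end{equation}

To iterate this inequality, let $\bar I_i(\tau)$ be the average of $I_i$ over $[\tau,\tau+\varepsilon n]$. By~\eqref{eq:immse}, $\bar I_i'$ is Lipschitz with constant $O(N\ln n/n)=o(NK/n)$. Averaging~\eqref{eq:step} thus gives
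\[
\bar I_{i+1}(\tau)\le\bar I_i(\tau+a)+o(NK/n).
\]
After $n$ steps we obtain $I_n(0)\le\bar I_n(\varepsilon n)\le I_0((a+2\varepsilon)n)+o(NK)$. Therefore
\begin{equation}\label{eq:red}
I(X;Y)\le\frac{\varepsilon NK}2+I(X;V_\tau\mid U)+o(NK),\qquad\tau:=(a+2\varepsilon)n .
\end{equation}

\subsection{Capacity of the Gaussian matrix channel}

The blocks of $V_\tau$ have independent noises, so their mutual informations can be bounded separately and added. From now on we consider one block.

\subsubsection{A positive semidefinite kernel}
For $s$ in cell $b$ and $t$ in cell $b'$, define $\sigma^2=\chi(\ln J+4)$ and
\[
w_{st}=\frac{\chi}{2\sigma^2L_0}\times
\begin{cases}
\dfrac{1+\sin(\vartheta|s-t|)}{|b-b'|},&b\ne b',\\[2mm]
\pi\bigl(1+\cos(\vartheta(s-t))\bigr),&b=b'.
\end{cases}
\]
For a family $H=(H_t)$ of real matrices, put $\mathcal Q(H)=\sum_{s,t}w_{st}\langle H_s,H_t\rangle$. Write $H_{[b]}$ and $\tilde H_{[b]}$ for the averages of $H_t$ and of $e^{\mathrm i\vartheta t}H_t$ over cell $b$.

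\begin{lemma}\label{lem:ker}
For large $n$, the row sums of $w$ are at most $1$, and
\begin{equation}\label{eq:Q}
0\le\mathcal Q(H)\le L_0\sum_b\Bigl(\|H_{[b]}\|_\F^2+\frac{\pi\chi}{\sigma^2}\|\tilde H_{[b]}\|_\F^2\Bigr).
\end{equation}
Moreover, $r(s-t)^2\le\sigma^2w_{st}+e(|s-t|)$ for $s\ne t$, where $e(l)\ge0$ and $e(l)=O(\min\{1/l,L_0/l^2\}+l^{-3/2})$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:ker}.
\end{proof}

Thus $\Vc(\tau r^2)$ is a degraded version of the pair formed by $\Vc(\tau\sigma^2w)$ and $\Vc(\tau e)$. Put $\theta=5\tau\,\snr^2/d=O(K/\ln n)$. By~\eqref{eq:U}, the second channel carries, given $U$ and per symbol, at most
\[
\frac12\sum_{l\ge1}\ln(1+\theta e(l))\le K\int_0^1\ln\Bigl(1+\frac{O(1)}{x\ln n}\Bigr)dx+\theta\sum_{l>K}e(l)=o(K).
\]
Here we used $\sum_{l>K}e(l)=O(\ln\ln n)$. It remains to bound the information in $\Vc(\tau\sigma^2w)$. Conditioning on $U$ can only reduce it, so we drop $U$.

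\subsubsection{Dimension reduction}
Let $m=\min\{\nt,\lceil K\ln n\rceil\}$. If $\nt>m$, let $\Pi'$ be an independent $m\times\nt$ matrix with i.i.d.\ $\Nc(0,1/m)$ entries, known to the receiver. Let $G'$ be the Gram matrix of the vectors $\Pi'x_t$.

Write $G=G'+(G-G')$, and split the noise into independent parts of variances $1-\varepsilon$ and $\varepsilon$. The output is then the sum of a noisy observation of $G'$ and a noisy observation of $G-G'$. Since $\E(G_{st}-G'_{st})^2\le2\snr^2/m$, the second observation carries at most $O(L\tau\sigma^2\snr^2/m)=o(LK)$.

After rescaling, it therefore suffices in all cases to bound the information in $\Vc(w)$ for inputs $x_t\in\mathbb R^m$ with
\[
\E\|x_t\|^2\le K':=\snr\sqrt{\frac{\tau\sigma^2}{1-\varepsilon}},\qquad\E\|x_t\|^4=O(K^2).
\]
Note that $K'=(1+O(\varepsilon)+o(1))K$.

\subsubsection{Local covariances}
Let $C_t=x_tx_t^\T$. Reveal every entry of $C_{[b]}$, and the real and imaginary parts of every entry of $\tilde C_{[b]}$, with independent Gaussian noise of variance $n^{-2}$. Call this information $\mathcal S$, and include $\Pi'$ in it. Its cost is $O(m^2\ln n)=o(L_0K)$ per cell. With $\hat C_t=\E[C_t\mid\mathcal S]$, inequality~\eqref{eq:Q} gives
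\begin{equation}\label{eq:fluct}
\E\,\mathcal Q(C-\hat C)=O(Lm^2/n^2)=o(L).
\end{equation}

Set $k=\min\{\nt,K'/\sqrt{\lambda_*}\}$, $\lambda=K'^2/k^2\ge\lambda_*$ and $\rho=1/\sqrt\lambda$. Let $P_b$ be the function $c\mapsto(1-\rho/c)_+^{1/2}$ of $\hat C_{[b]}$, with value $0$ at $c=0$. For $t$ in cell $b$, define
\[
M_t=P_b\hat C_tP_b,\qquad\Omega_t=\sum_sw_{st}M_s\succeq0 .
\]
These matrices are functions of $\mathcal S$, and $M_{[b]}=(\hat C_{[b]}-\rho I)_+$.

\subsubsection{Interpolation}
For $u\in[0,1]$, observe the following quantities in independent standard Gaussian noise:
\[
\sqrt{uw_{st}}\,G_{st}\ \ (s<t),\qquad\sqrt{uw_{tt}/2}\,G_{tt},\qquad\sqrt{1-u}\,\Omega_t^{1/2}x_t .
\]
Let $\varphi(u)$ be their mutual information with $X$ given $\mathcal S$. Let $X'$ be a conditionally independent sample from the posterior, and put $O_t=x_tx_t'^\T$. The I-MMSE relation and $\mathcal Q\ge0$ give
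\begin{align*}
\varphi'(u)&=\frac14\E[\mathcal Q(C)-\mathcal Q(O)]-\frac12\sum_t\E\langle\Omega_t,C_t-O_t\rangle\\
&=\frac14\E[\mathcal Q(C-M)-\mathcal Q(O-M)]\le\frac14\E\,\mathcal Q(C-M).
\end{align*}
At $u=0$ we use the Gaussian upper bound on entropy. Together with~\eqref{eq:fluct}, this yields
\begin{equation}\label{eq:guerra}
\varphi(1)\le\frac12\sum_t\E\ln\det(I+\Omega_t\hat C_t)+\frac14\E\,\mathcal Q(\hat C-M)+o(L).
\end{equation}

Define the scalar functions
\[
\mathsf A(c)=\frac12\Bigl(\ln\frac c\rho-1+\frac\rho c\Bigr)\mathbf 1(c\ge\rho),\qquad
\mathsf P(c)=\frac\rho2(c-\rho)_++\frac14\min\{c,\rho\}^2 .
\]
By water-filling, $\frac12\ln\det(I+\Omega\hat C_t)\le\tr\mathsf A(\hat C_t)+\frac\rho2\tr\Omega$ for every $\Omega\succeq0$. Since the row sums of $w$ are at most $1$,
\[
\sum_t\tr\Omega_t\le L_0\sum_b\tr(\hat C_{[b]}-\rho I)_+ .
\]

We bound the second term of~\eqref{eq:guerra} by applying~\eqref{eq:Q} to $H=\hat C-M$. The plain average is $H_{[b]}=\min\{\hat C_{[b]},\rho\}$. For the modulated average, the Cauchy--Schwarz inequality shows that the average of $e^{\mathrm i\vartheta t}\hat C_t$ over cell $b$ equals $\hat C_{[b]}^{1/2}\,\Xi\,\hat C_{[b]}^{1/2}$ for some $\Xi$ with $\|\Xi\|\le1$. Work in an eigenbasis of $\hat C_{[b]}$, with eigenvalues $c_i$. Then
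\begin{align*}
\|\tilde H_{[b]}\|_\F^2&=\sum_{i,j}|\Xi_{ij}|^2\Bigl(\sqrt{c_ic_j}-\sqrt{(c_i-\rho)_+(c_j-\rho)_+}\Bigr)^2\\
&\le\sum_{i,j}|\Xi_{ij}|^2\rho(c_i+c_j)\le2\rho\tr\hat C_{[b]} .
\end{align*}
The modulated terms therefore contribute $O(LK/\sigma^2)=o(LK)$. Since $\mathsf P$ is convex, so is the map $H\mapsto\tr\mathsf P(H)$, and we obtain
\begin{align}
\varphi(1)&\le\sum_t\E\tr\mathsf A(\hat C_t)+L_0\sum_b\E\tr\mathsf P(\hat C_{[b]})+o(LK)\nonumber\\
&\le\sum_t\E\tr(\mathsf A+\mathsf P)(\hat C_t)+o(LK).\label{eq:scalar}
\end{align}

\subsubsection{Conclusion}
The function $\mathsf A+\mathsf P$ vanishes at $0$. It is convex on $[0,2\rho]$ and concave on $[2\rho,\infty)$. Its tangent at $c=\sqrt\lambda>2\rho$ is $b_0+b_1c$, where
\[
b_0=\frac12\ln\lambda+\frac3{4\lambda}-1,\qquad b_1=\lambda^{-1/2}-\frac12\lambda^{-3/2}>0,\qquad b_0+b_1\sqrt\lambda=\ii(\lambda).
\]
Since $\lambda\ge\lambda_*$, we have $b_0\ge0$. The tangent thus lies above the function at $0$ and on $[2\rho,\infty)$, and hence everywhere.

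Either $\lambda=\lambda_*$ and $b_0=0$, or $k=\nt\ge m$. In both cases,
\[
\E\tr(\mathsf A+\mathsf P)(\hat C_t)\le b_0m+b_1K'\le k\,\ii(\lambda)=\Psi(\nt,K').
\]
Combining this with~\eqref{eq:red} and~\eqref{eq:scalar} gives $C\le\Psi(\nt,K')+\varepsilon K/2+o(K)$. Since $\Psi$ is $1$-Lipschitz in its second argument, letting $\varepsilon\to0$ completes the proof of Theorem~\ref{thm:main}. \qed

\section{Discussions}\label{sec:disc}

\subsection{Stationary vs.\ block fading}

In the block model of~\cite{YC}, each symbol is correlated with $T-1$ others. More antennas only refine the estimates of these finitely many correlations. Under Clarke--Jakes fading, a larger array makes more distant correlations measurable, and more transmit antennas make use of them. The receiver of Section~\ref{sec:LB} uses only lags between $k$ and $\nr$, and discards every pair of samples that lies within a coherence time $1/(2f)$. At vanishing SNR it is still optimal to first order. The capacity then depends on the spectrum only through $\chi$, the strength of its two edge singularities.

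The scheme needs no pilots, and it estimates the stream of each transmit antenna without cancelling the others. When $\snr\to0$ and the number of transmit antennas is optimal, each of them carries $\ii(\lambda_*)\approx0.912$ nats per channel use, whatever the Doppler frequency and the quantization. In this regime, 1-bit quantization multiplies both the capacity and the optimal number of transmit antennas by $2/\pi$.

\subsection{Open problems and extensions}

At fixed SNR, the factor $1+\snr$ between the bounds remains open. The lower bound treats the entire received signal as noise, while the converse uses only $\Sigma\succeq I$. Closing the gap requires deciding whether temporally correlated inputs can shape the interference to advantage.

Our error terms decay only logarithmically in $\nr$, so the formula should not be read as a numerical prediction for arrays of practical size. When $\nt=o(K)$, Theorem~\ref{thm:main} says only that $C=o(K)$. We have not treated complex channels, average power constraints, or the exact constant for spectra without the singularity in~\eqref{eq:S}.

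\appendix

\subsection{Proof of Lemma~\ref{lem:quad}}\label{app:quad}

Write the Gaussian vector as $u+\sqrt{1-\delta}\,z$, where $z$ is standard and $u\sim\Nc(0,\delta I+E)$ is independent of $z$. Given $u$, the $y_t$ are independent, with means $m_t=2\Phi(u_t/\sqrt{1-\delta})-1$. Therefore
\[
\Var(y^\T Hy)=2\sum_{s,t}H_{st}^2\,\E(1-m_s^2)(1-m_t^2)+4\sum_t\E(1-m_t^2)(Hm)_t^2+\Var(m^\T Hm).
\]
Each $m_t$ is a centered $2$-Lipschitz function of $u_t$, and the covariance of $u$ is at most $2\delta I$. The Gaussian Poincar\'e inequality gives
\[
\E m_t^2\le8\delta,\qquad\E\|Hm\|^2\le8\delta\|H\|_\F^2,\qquad\Var(m^\T Hm)\le32\delta\,\E\|Hm\|^2 .
\]
The lemma follows. \qed

\subsection{Proof of Lemma~\ref{lem:rmt}}\label{app:rmt}

It suffices to prove that the Stieltjes transforms converge. Fix $z$ with $\operatorname{Im}z>0$. Every resolvent $R(A)=(z-A)^{-1}$ is complex symmetric and has norm $O(1)$. We study $\E\tr(H^\T R(A)H)$ for $H=I/\sqrt N$ and for $H=c/\sqrt N$.

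\emph{Replacement.} Replace the $Z_i$ one at a time by independent copies of $W/\sqrt n$. These copies also satisfy~\eqref{eq:h2}. This follows from $\E W^2=I$, $\E\|W\|^2\le N=o(n)$, and hypercontractivity. Let $R$ be the resolvent without the summand $Z$ being replaced, and let $R'$ be the resolvent with it. Then
\[
R'=R+RZR+RZRZR+RZ(RZR')ZR .
\]
The linear term has mean zero. By~\eqref{eq:h2}, the last term contributes $O(\E\|Z\|\,\|ZRH\|_\F^2)=o(1/n)$.

The quadratic term contributes $\sum_{j,l}(ZRH)_{jl}(RZRH)_{jl}$, a sum of products of linear functionals of $Z$. By~\eqref{eq:h1}, polarization and the Cauchy--Schwarz inequality, its expectations under the two laws differ by
\[
o(1/n)\bigl(\E\|WRH\|_\F^2\bigr)^{1/2}\bigl(\E\|RWRH\|_\F^2\bigr)^{1/2}=o(1/n).
\]
Summing over the $n$ replacements, we may assume that $A=B+W$.

\emph{The Gaussian case.} Let $R=R(B+W)$ and $g_s=\sum_tw_{st}R_{tt}$. Gaussian integration by parts gives
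\begin{equation}\label{eq:ibp}
\E[WR]=\E[\diag(g_s)R]+\E[(w\circ R)R].
\end{equation}
Row sums and the Cauchy--Schwarz inequality give $\|w\circ R\|=O(\sqrt{\max w_{st}})\to0$.

First let $B=0$. By cyclic symmetry, $\E g_s=\E R_{ss}=:g_N$ does not depend on $s$. The Poincar\'e inequality gives $\Var(g_s)=O(\max w_{st}^2)$. Hence~\eqref{eq:ibp} implies $zg_N=1+g_N^2+o(1)$. Since $\operatorname{Im}g_N<0$, it follows that $g_N\to g(z)$.

For general $B$, we have $\|R(B+W)-R(W)\|_\F^2=O(\|B\|_\F^2)=o(N)$. As $w$ is doubly stochastic, we conclude that
\[
\frac1N\sum_s\E|g_s-g(z)|^2\to0 .
\]
The average of the $g_s$ is $\tr R/N$, which proves the first limit.

For the second limit, take expectations in $c^\T(z-B-W)Rc=\|c\|^2$. Using~\eqref{eq:h3}, \eqref{eq:ibp} and the boundedness of the entries of $c$, we get
\[
\bigl(z-\sqrt\lambda-g(z)\bigr)\,\frac1N\E\,c^\T Rc\to1 .
\]
The limit is therefore~\eqref{eq:nu}. \qed

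\subsection{Proof of Lemma~\ref{lem:KL}}\label{app:KL}

If $\Gamma,\bar\Gamma\succeq\delta I$, then Taylor's formula for $-\ln\det$ gives
\begin{equation}\label{eq:gKL}
D\bigl(\Nc(\mu,\Gamma)\,\|\,\Nc(0,\bar\Gamma)\bigr)\le\frac{\|\mu\|^2}{2\delta}+\frac{\|\Gamma-\bar\Gamma\|_\F^2}{4\delta^2}.
\end{equation}
The unquantized case follows by taking $\delta=1$ and using $\|\Delta_1+\Delta_2\|_\F^2\le(1+\varepsilon)\|\Delta_1\|_\F^2+(1+1/\varepsilon)\|\Delta_2\|_\F^2$.

In the 1-bit case, write the Gaussian vector as a sum $u+v$ of independent vectors, as follows.
\begin{itemize}
\item Under $P$: $u\sim\Nc(\mu,\Sigma-\Delta_1-(1-2\varepsilon)I)$ and $v\sim\Nc(0,(1-2\varepsilon)I+\Delta_1)$.
\item Under $\bar P$: $u\sim\Nc(0,\bar\Sigma-(1-2\varepsilon)I)$ and $v\sim\Nc(0,(1-2\varepsilon)I)$.
\end{itemize}
The two covariances of $u$ are at least $\varepsilon I$ and differ by $\Delta_2$. We apply the chain rule, and bound the divergence between the laws of $u$ by~\eqref{eq:gKL}. After rescaling, it remains to prove the following claim. For every fixed $u$, and every symmetric $\Delta$ with zero diagonal and $\|\Delta\|\le\delta\le1/4$,
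\begin{equation}\label{eq:claim}
D\bigl(\sign\Nc(u,I+\Delta)\,\|\,\sign\Nc(u,I)\bigr)\le\bigl(\pi^{-2}+O(\delta)\bigr)\|\Delta\|_\F^2 .
\end{equation}

Let $v\sim\Nc(0,I+\Delta)$ and $y=\sign(u+v)$. The left side of~\eqref{eq:claim} equals $\sum_t\E\,D_{\rm b}(\pi_t\|p_t)$. Here $D_{\rm b}$ is the binary divergence, $\pi_t=\mathbb P(y_t=1\mid y_{<t})$, and $p_t=\Phi(u_t)$.

Fix $t$. Let $\Delta_t=(\Delta_{st})_{s<t}$, and let $\Delta_{<t}$ be the leading $(t-1)\times(t-1)$ submatrix of $\Delta$. Put
\[
b=\E[v_t\mid v_{<t}]=\Delta_t^\T(I+\Delta_{<t})^{-1}v_{<t} .
\]
Its variance $\varsigma^2$ is at most $\|\Delta_t\|^2/(1-\delta)$, and $\|\Delta_t\|\le\delta$. Conditioning on $b$ multiplies the norm of the $j$th Hermite component of a function of $v_t$ by $\varsigma^j$. Therefore
\begin{equation}\label{eq:herm}\mathbb P(y_t=1\mid v_{<t})=p_t+\phi(u_t)\,b+\mathcal R,\qquad\E\mathcal R^2\le\varsigma^4p_t(1-p_t).
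\end{equation}

The Fisher information of $\sign(x+\Nc(0,1))$ about $x$ is $\xi(x)=\phi(x)^2/(\Phi(x)(1-\Phi(x)))$. It is at most $\xi(0)=2/\pi$ and tends to zero as $|x|\to\infty$. Now $b$ is the score of $v_{<t}$ for a shift in the direction $\Delta_t$. Hence $\E[b\mid y_{<t}]$ is the score of $y_{<t}$ for the same shift. Write $v_{<t}=v'+\sqrt{1-\delta}\,z$, with $z$ standard and independent of $v'$. Revealing $v'$ can only increase the Fisher information, and it makes the signs independent. Thus
\[
\E\bigl(\E[b\mid y_{<t}]\bigr)^2\le\frac2\pi\,\frac{\|\Delta_t\|^2}{1-\delta}.
\]
Conditioning~\eqref{eq:herm} on $y_{<t}$ now gives
\begin{equation}\label{eq:chi}
\frac{\E(\pi_t-p_t)^2}{p_t(1-p_t)}\le\Bigl(\frac2\pi\,\xi(u_t)+O(\delta)\Bigr)\|\Delta_t\|^2 .
\end{equation}

If $\xi(u_t)\le1/\pi$, we bound $\E D_{\rm b}(\pi_t\|p_t)$ by the left side of~\eqref{eq:chi}. Otherwise $u_t$ lies in a fixed bounded interval, and Taylor's formula gives
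\[
D_{\rm b}(\pi_t\|p_t)\le\frac{(\pi_t-p_t)^2}{2p_t(1-p_t)}+O(|\pi_t-p_t|^3).
\]
The left side of~\eqref{eq:herm} is a $1$-Lipschitz function of $b$ with mean $p_t$. By Jensen's inequality, $\E|\pi_t-p_t|^3=O(\varsigma^3)=O(\delta)\|\Delta_t\|^2$.

In both cases, $\E D_{\rm b}(\pi_t\|p_t)\le(2/\pi^2+O(\delta))\|\Delta_t\|^2$, with an absolute implied constant. Since $\sum_t\|\Delta_t\|^2=\|\Delta\|_\F^2/2$, this proves~\eqref{eq:claim}. \qed

\subsection{Proof of Lemma~\ref{lem:ker}}\label{app:ker}

Let $\Gamma_0$ and $\Gamma_1$ be the $J\times J$ Hermitian matrices with diagonal entries $\pi$ and off-diagonal entries $1/|b-b'|$ and $-\mathrm i/(b-b')$, respectively. Then
\[
w_{st}=\frac{\chi}{2\sigma^2L_0}\Bigl(\Gamma_0(b,b')+\operatorname{Re}\bigl[e^{\mathrm i\vartheta(s-t)}\Gamma_1(b,b')\bigr]\Bigr).
\]
With the Hermitian Frobenius product, it follows that
\[
\mathcal Q(H)=\frac{\chi L_0}{2\sigma^2}\sum_{b,b'}\Bigl(\Gamma_0(b,b')\langle H_{[b]},H_{[b']}\rangle+\Gamma_1(b,b')\langle\tilde H_{[b]},\tilde H_{[b']}\rangle\Bigr).
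\]
The Toeplitz matrix $\Gamma_0$ has the positive symbol $\pi-2\ln|2\sin(\omega/2)|$, so it is positive semidefinite. Its row sums are at most $\pi+2+2\ln J\le2\sigma^2/\chi-2$. By Hilbert's inequality~\cite{HLP}, the matrix with entries $1/(b-b')$ and zero diagonal has norm at most $\pi$. Hence $0\preceq\Gamma_1\preceq2\pi I$. These facts prove~\eqref{eq:Q}.

Because $e^{\mathrm i\vartheta}\ne1$, the sum of $e^{-\mathrm i\vartheta t}$ over a cell is $O(1)$. The term in $\Gamma_1$ therefore adds only $O(\ln J/L_0)=o(1)$ to the row sums of $(2\sigma^2/\chi)w$. So the row sums of $w$ are at most $1$ for large $n$.

Finally, let $l=|s-t|\ge1$. If $|b-b'|\le1$, then $l<2L_0$ and $r(l)^2=O(1/l)$. If $|b-b'|\ge2$, then $\bigl|l-L_0|b-b'|\bigr|<L_0$, and so
\[
\frac1l\le\frac1{L_0|b-b'|}+O(L_0/l^2).
\]
In both cases the last assertion follows from~\eqref{eq:r2}. \qed

\end{document}
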